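# A Short Self-Contained Proof for the Maximum Angular-Metric Traveling Salesman Problem with an Odd Number of Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum angular-metric traveling salesman problem (MaxAngle TSP) is to find a tour through $n$ distinct points in the plane whose inner angles have the smallest possible sum. Aichholzer, Fischer, Fischer, Meier, Pferschy, Pilz and Staněk showed that for odd $n\ge 3$ this minimum is $\pi$, and that an optimal tour can be computed in $O(n\log n)$ time with unit-cost arithmetic. Their proof calls on a semi-dynamic convex hull data structure and on a separate algorithm for common tangents.

We prove the whole theorem, collinear points included, without quoting either result. Their tour is obtained by repeatedly choosing a pair of points of minimum slope, and its angle sum telescopes. After a change of coordinates, all these pairs are found by merging linked lists according to a single rule.

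*Keywords:* Traveling Salesman Problem, Turning Angle, Alternating Path, Convex Hull

## 1 Introduction

In angular versions of the *Traveling Salesman Problem* (TSP) a tour is evaluated by its changes of direction instead of its length. Minimizing the total turning angle is $\mathcal{NP}$-hard [2]. Maximizing it behaves very differently: for an odd number of points in the plane, the optimal value does not depend on where the points lie [3]. This paper gives a simpler proof of this fact and of the accompanying time bound.

### 1.1 Problem definition and related literature

Let $P$ be a set of $n\ge3$ distinct points in the plane. A *tour* $T=(q_0,\dots,q_{n-1})$ is an ordering of $P$, with indices read modulo $n$. Its *inner angle* $\widehat\alpha_i\in[0,\pi]$ at $q_i$ is the angle between $q_{i-1}-q_i$ and $q_{i+1}-q_i$. The turning angle there is $\pi-\widehat\alpha_i$, so the MaxAngle TSP amounts to minimizing

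$$\widehat f(T):=\sum_{i=0}^{n-1}\widehat\alpha_i .$$

As usual, arithmetic operations and comparisons of real numbers take unit time.

Aichholzer et al. [3, Lemma 4 and Theorem 5] proved that for odd $n$ the minimum is $\pi$ and can be attained in $O(n\log n)$ time. Staněk and Arustamyan [11] recently based a heuristic for Euclidean maximum weight matching on this theorem. We know of no proof other than the original one.

That proof splits the points by a halving line and removes endpoints of separating bitangents, alternating between the halves. The idea is adapted from the non-crossing alternating paths of Abellanas et al. [1]. The angle sum is evaluated by determining the orientation of each turn and following a rotating line. The time bound rests on the deletion-only hull structure of Hershberger and Suri [8], on the fact that this structure supports binary search, and on the logarithmic-time tangent algorithm of Guibas, Hershberger and Snoeyink [7].

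### 1.2 Our contribution

We keep the tour of [3] and simplify both its analysis and its computation. The only algorithm we take for granted is sorting.

First, in Section 2 we describe the tour through pairs of minimum slope. The slopes of its edges interlace these minima, which makes the angle sum telescope.

Second, in Section 3 we apply the map $(x,y)\mapsto(1/x,y/x)$. It turns the pair of minimum slope into an edge of a single lower hull, and thereby turns the construction of [3] into that of [1], up to a reflection. The tangent algorithm and the binary search are then no longer needed. Plain linked lists, updated by the rule in Lemma 4, are enough.

The scheme behind these lists is classical. A balanced tree of hulls goes back to Overmars and van Leeuwen [9], who also use a separating line to compare tangents of two hulls. Charging the repair work to newly exposed vertices is due to Chazelle [4] and to Hershberger and Suri [8]. We give a stripped-down version with a complete proof. It stores every hull in full and so uses $O(n\log n)$ instead of linear memory. The theorem makes no claim about memory.

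## 2 MaxAngle TSP: the optimal value

From now on $n=2m+1$ with $m\ge1$.

### 2.1 Lower bound

The following bound is from [3]. It is also known for polygons in space [10], and we claim no novelty for the argument.

**Lemma 1.** *For odd $n$, every tour $T$ satisfies $\widehat f(T)\ge\pi$.*

*Proof.* Put $e_i:=(-1)^i(q_{i+1}-q_i)$ for $i=0,\dots,n$. The angle between $e_{i-1}$ and $e_i$ is $\widehat\alpha_i$. Since $n$ is odd, $e_n=-e_0$. By the triangle inequality for angles, the $n$ inner angles add up to at least $\pi$. □

### 2.2 Construction of an optimal tour

We say that $P$ is in *standard position* if

- $P=\{p\}\cup L\cup R$, where $p$ is the origin, $L$ consists of $m$ points with $x<0$ and $R$ of $m$ points with $x>0$;
- every segment from $L$ to $R$ passes above $p$;
- the $x$-coordinates are distinct and no three points are collinear.

The proof of Theorem 6 reduces every instance to this case. We write $s(a,b)$ for the slope of the line $ab$. A path is called *monotone* if it alternates between $L$ and $R$ and the slopes of its successive edges do not decrease.

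**Lemma 2.** *Let $P$ be in standard position and let $q_1,\dots,q_{2m}$ be a monotone path through $L\cup R$ with $q_1\in L$. Then $T=(p,q_1,\dots,q_{2m})$ satisfies $\widehat f(T)=\pi$.*

*Proof.* Put $q_0=q_n=p$ and $\theta_i:=\arctan s(q_i,q_{i+1})$. The point $p$ lies to the right of $q_1$ and below the first edge of the path, so $\theta_0<\theta_1$. It lies to the left of $q_{2m}$ and below the last edge, so $\theta_{2m-1}<\theta_{2m}$. Hence $\theta_0\le\theta_1\le\dots\le\theta_{2m}$.

At $q_i\ne p$ both tour edges leave to the right or both leave to the left, whereas at $p$ they leave to opposite sides. Therefore

$$\widehat\alpha_i=\theta_i-\theta_{i-1}\quad(1\le i\le 2m),\qquad \widehat\alpha_0=\pi-(\theta_{2m}-\theta_0).$$

These values sum to $\pi$. □

Such a path can be found greedily.

> **Algorithm 1.** For $i=1,\dots,2m-1$:
>
> 1. Among the remaining points choose $l_i\in L$ and $r_i\in R$ such that $t_i:=s(l_i,r_i)$ is minimum.
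> 2. Set $q_i:=l_i$ if $i$ is odd and $q_i:=r_i$ if $i$ is even. Delete $q_i$.
>
> Finally set $q_{2m}:=r_{2m-1}$, the only remaining point of $L\cup R$.

**Lemma 3.** *For $P$ in standard position, Algorithm 1 returns a monotone path.*

*Proof.* Points are only deleted, so $t_i\le t_{i+1}$. The last edge has slope $t_{2m-1}$, and thus it suffices to show

$$t_i\le s(q_i,q_{i+1})\le t_{i+1},\qquad 1\le i\le 2m-2 .$$

The first inequality holds because $q_i$ and $q_{i+1}$ are both available in iteration $i$.

For the second, let $i$ be odd and let $g$ be the line $l_{i+1}r_{i+1}$. The point $r_i$ is still available in iteration $i+1$, so it lies on or above $g$ by the minimality of $t_{i+1}$. We reach $l_i$ from $r_i$ by moving left along a line of slope $t_i\le t_{i+1}$, so $l_i$ also lies on or above $g$. This means $s(q_i,q_{i+1})=s(l_i,r_{i+1})\le t_{i+1}$. For even $i$, rotate the plane by $\pi$, which preserves slopes and exchanges left and right. □

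## 3 MaxAngle TSP: the running time

### 3.1 Instances in standard position

The involution $\varphi(x,y):=(1/x,\,y/x)$, defined for $x\ne0$, maps the line $y=sx+c$ to the line $y=cx+s$. Thus slopes become intercepts on the $y$-axis. The map preserves the sign of $x$, and $\varphi(L\cup R)$ again has distinct $x$-coordinates and no three collinear points.

Consequently, the pair $l_i,r_i$ corresponds to the lowest segment across the $y$-axis spanned by the images of the remaining points. This is the edge of their lower convex hull that crosses the $y$-axis. We call it the *bridge*.

Let $H(X)$ denote the lower convex hull of $X\subseteq\varphi(L\cup R)$, read from left to right. Note that a vertex or edge of $H(X)$ is also one of $H(Y)$ for each $Y\subseteq X$ that contains its points.

**Lemma 4.** *Let a vertical line $v$, containing no point of $X$, split $X$ into a left part $X'$ and a right part $X''$. Let $a\in X'$ and $b\in X''$ be vertices of $H(X)$. Let $a^+$ be the successor of $a$ on $H(X')$ and $b^-$ the predecessor of $b$ on $H(X'')$. Among those of the segments*

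$$ab,\qquad aa^+,\qquad b^-b$$

*that exist, any one whose line meets $v$ lowest is an edge of $H(X)$.*

*Proof.* Let $z$ be this lowest intersection point. Let $Y$ consist of $a$, $b$ and the points of $X$ between them in $x$-order, so that $H(Y)$ is the part of $H(X)$ from $a$ to $b$.

Any point of $X'$ to the right of $a$ lies on or above the line $aa^+$, hence on or above the segment $az$. Likewise, any point of $X''$ to the left of $b$ lies on or above the segment $zb$. The chain $a,z,b$ is convex, because $z$ lies on or below $ab$. So all of $Y$ lies on or above both lines $az$ and $zb$. The chosen segment joins two points of $Y$ on one of these lines, and is therefore an edge of $H(Y)$. □

**Lemma 5.** *For $P$ in standard position, Algorithm 1 can be carried out in $O(n\log n)$ time.*

*Proof.* Sort $\varphi(L\cup R)$ by $x$-coordinate and halve it recursively by vertical lines, beginning with the $y$-axis. This gives a binary tree of depth $O(\log n)$ with one point in each leaf. Each node stores the hull $H(X)$ of its remaining points $X$ as a doubly linked list. At an inner node, each entry is linked to the entry of the same point in the child.

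Suppose that the lists of both children of a node are correct, and that we know two vertices $a,b$ of $H(X)$, with $a$ to the left of $b$. We *fill the gap* between them as follows. If they belong to the same child, we copy the vertices between them from its list. Otherwise we apply Lemma 4 repeatedly. Each application either shows that $ab$ is an edge, and we stop, or yields a new vertex $a^+$ or $b^-$, which we insert and use in place of $a$ or $b$, respectively. Filling a gap with $k$ vertices takes $O(1+k)$ time.

We build the lists bottom-up, filling at each node the gap between its leftmost and rightmost points. These two points can be read off the ends of the children's lists.

To delete a point, we remove it from the lists containing it, again bottom-up. Hull edges not incident with it survive, so there is at most one gap to fill in each list. If the point was an end of the list, we first insert the new leftmost or rightmost point, provided it exists and is missing. At the root, each new bridge is found as the edge $ab$ at which the filling stops.

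Apart from the insertions, this takes $O(n)$ time for building and $O(\log n)$ time per deletion. A point leaves a list only when it is deleted for good, so it enters each of its $O(\log n)$ lists at most once. Hence there are $O(n\log n)$ insertions in total. □

### 3.2 Arbitrary instances

It remains to remove the assumption on the position of $P$. We use a symbolic perturbation [5], in the form proposed by Emiris and Canny [6].

**Theorem 6** (Aichholzer et al. [3])**.** *Let $P$ be any set of $n\ge3$ distinct points in the plane, with $n$ odd. Then the minimum of $\widehat f$ over all tours is $\pi$, and a tour attaining it can be computed in $O(n\log n)$ time.*

*Proof.* By Lemma 1 it suffices to compute a tour with $\widehat f(T)=\pi$.

Let $p_0$ be the lexicographically smallest point of $P$. The other points lie in an open half-plane with $p_0$ on its boundary. Sort them clockwise around $p_0$ within this half-plane as $p_{-m},\dots,p_{-1},p_1,\dots,p_m$, breaking ties arbitrarily. After an orientation-preserving similarity we have $p_0=(0,0)$ and $p_1=(0,1)$. The half-plane now has the form $y>\kappa x$, and $p_j$ satisfies $x\le0$ for $j<0$ and $x\ge0$ for $j>0$.

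For all sufficiently small $\varepsilon>0$ the points

$$p_j+\varepsilon\,(j,j^2),\qquad -m\le j\le m,$$

are in standard position. Indeed, the origin is fixed, and the $x$-coordinates are distinct and have the required signs. Every segment from $L$ to $R$ lies in $y>\kappa x$, so it passes above the origin. The orientation determinant of any three points is a nonzero polynomial in $\varepsilon$, because its coefficient of $\varepsilon^2$ is a Vandermonde determinant.

Run the algorithm of Lemma 5 on these points, treating $\varepsilon$ as a symbol. Each comparison asks for the sign of a rational function of $\varepsilon$ of bounded degree. Its sign for small $\varepsilon>0$ is read off the lowest-order terms in constant time. So in $O(n\log n)$ time we obtain one tour $T$ which, by Lemmas 2 and 3, has angle sum $\pi$ for all sufficiently small $\varepsilon>0$. Since the points of $P$ are distinct, the inner angles are continuous at $\varepsilon=0$. Hence $\widehat f(T)=\pi$ on $P$ as well. □

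**Remark 7.** If only the optimal value is of interest, Algorithm 1 can be replaced by an induction that involves neither bitangents nor hulls. For $S\subseteq L\cup R$, with $P$ in standard position, put $d(S):=|S\cap R|-|S\cap L|$. We claim that every nonempty $S$ with $d(S)\in\{0,1\}$ has a monotone spanning path ending in $R$.

This is trivial for $|S|=1$. Otherwise let $q\in L$ be the leftmost point of $S$, and let $g$ be a non-vertical line through $q$ and no other point. Let $A$ consist of the points of $S\cap L$ above $g$ and those of $S\cap R$ below $g$, and put $B:=S\setminus(A\cup\{q\})$. As the slope of $g$ grows, $d(B)$ falls in unit steps from $|S\cap R|\ge1$ to $1-|S\cap L|\le0$. Choose $g$ with $d(B)=1$, so that $d(A)=d(S)$.

Now concatenate a path for $A$ (empty if $A=\emptyset$), the point $q$, and a path for $B$. Around $q$ the result reads $l,r,q,r',l'$, as far as these points exist. Here $l,r'$ lie above $g$ and $r,l'$ lie below $g$. As $q$ is leftmost, we get $s(l,r)<s(r,q)<s(q,r')<s(r',l')$, which proves the claim.

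## 4 Conclusions

For an odd number of points in the plane, the optimal value of the MaxAngle TSP follows from the triangle inequality and a telescoping sum. The $O(n\log n)$ bound needs only sorting and the merging rule of Lemma 4. Our argument does not address even $n$, for which the complexity of the problem is still reported as open [11].
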